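# Multiply, then mix: A direct route to distributed sufficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers who reduce their data separately may discard information that matters only once their results are combined. Blocker and Meng (2013) showed that this cannot happen when the scientific model is a mixture of products of the researchers' working models. Their proof uses both directions of the factorization theorem. We prove their theorem from the definition of sufficiency, by multiplying the identities that define local sufficiency and integrating over the mixing variable. The calculation needs no densities, dominating measures or regular conditional distributions, and it need not be repeated for the Bayesian assertions. Carried out one factor at a time, it also gives a necessary and sufficient condition for distributed preprocessing to be lossless under every observation model.

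*Keywords:* distributed preprocessing; mixture models; multiphase inference; sufficiency; working models

## 1. Why revisit distributed sufficiency?

### 1.1. The problem

Suppose that several laboratories measure gene expression. Each understands its own instrument, adopts a provisional model for the expression levels, and deposits a statistic that is sufficient under that model. An analyst later studies all the deposits under a joint model that none of the laboratories used. Would the raw measurements have told this analyst anything more?

The central result of Blocker and Meng (2013), their Theorem 1, says that they would not, provided that a *distributed separability condition* (DSC) holds. The theorem makes one assertion about likelihoods and two about posteriors. We give a simpler proof of all three.

### 1.2. What can be simplified?

The original proof converts local sufficiency into factorizations of densities, integrates their product, and converts the result back into sufficiency. It is brief because the factorization theorem performs the two conversions. That theorem requires a dominated model, and its proof requires extracting a countable subfamily with the same null sets. It also supplies the factors one parameter value at a time, up to null sets that may depend on the value. Integrating them over a parameter therefore calls for a further argument about versions.

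Neither conversion is needed. The equation that defines sufficiency can itself be multiplied and integrated, and Fubini's theorem and the $\pi$–$\lambda$ theorem then give joint sufficiency.

### 1.3. Related work

The closest result comes from decentralized inference. Xu and Chen (2012) and Xu, Zhu and Chen (2013) show, for a random parameter, that statistics locally sufficient for a hidden variable are globally sufficient, when that variable makes the observations independent of each other and of the parameter. Their Markov chain argument reduces the problem to the conditionally independent case. They quote that case from earlier work, including Hall, Wessel and Wise (1991) and Viswanathan (1993). The proof below includes this step and requires no prior.

Our ingredients belong to the classical theory of sufficiency. Chacón et al. (2006) prove that sufficient $\sigma$-fields are closed under products, and checking a conditional probability on rectangles is a standard device. Stability under mixing and the calculation (2.6) below go back to Halmos and Savage (1949). For the relation between classical and Bayesian sufficiency, see Blackwell and Ramamoorthi (1982). We claim none of these ideas. Our contribution is to reduce the whole DSC theorem to one calculation and to identify the exact condition under which it works.

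The coordinatewise argument of Section 3.2 resembles the proof by Landers and Rogge (1976) that products of complete models are complete; see also Kagan, Malinovsky and Mattner (2013). We know of no earlier statement of the resulting Theorem 2.

## 2. Models and concepts for lossless reduction

### 2.1. A model for several preprocessors

We use the setting of Blocker and Meng, with distributions written in place of densities. Sample spaces are arbitrary measurable spaces, products carry product $\sigma$-fields, and models are probability kernels. Integrating their density assumptions over measurable sets gives the assumptions here.

The scientific variables $X=(X_1,\ldots,X_r)$ have law $p_X(\mathrm dx\mid\theta)$. The observations $Y=(Y_1,\ldots,Y_r)$ depend on $\theta$ only through $X$, according to

$$
p_Y(\mathrm dy\mid x,\xi)=\prod_{i=1}^r p_{Y_i}(\mathrm dy_i\mid x_i,\xi_i). \tag{2.1}
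$$

The $\xi_i$ are possibly overlapping parts of a nuisance parameter $\xi$. In Bayesian statements, $\theta$ and $\xi$ are independent a priori, as in the original framework.

Researcher $i$ adopts a working model $\tilde p_X(\mathrm dx_i\mid g_i(\eta))$, under which $Y_i$ has law

$$
\tilde p_Y(\mathrm dy_i\mid g_i(\eta),\xi_i)
=\int p_{Y_i}(\mathrm dy_i\mid x_i,\xi_i)\,\tilde p_X(\mathrm dx_i\mid g_i(\eta)). \tag{2.2}
$$

Given a prior distribution $\pi_i$ for $\xi_i$, the researcher may instead use

$$
\tilde p_Y(\mathrm dy_i\mid g_i(\eta))
=\int \tilde p_Y(\mathrm dy_i\mid g_i(\eta),\xi_i)\,\pi_i(\mathrm d\xi_i). \tag{2.3}
$$

Let $T_i(Y_i)$ be sufficient for the family (2.2), and let $T_i^B(Y_i)$ be sufficient for the family (2.3). Write $T$ and $T^B$ for the two collections. We use $E_{\theta,\xi}$ for expectations under the actual model and $\tilde E_{\eta,\xi}$ for expectations under (2.2).

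### 2.2. When is nothing lost?

Sufficiency has its usual meaning: conditional probabilities given the statistic can be chosen free of the parameter.

**Definition 1.** A statistic $S=S(Y)$ is *sufficient* for a family $\mathcal P$ if, for each measurable $A$, there is a measurable $[0,1]$-valued function $\varphi_A$ such that

$$
E_P[1_A(Y)1_B(S)]=E_P[\varphi_A(S)1_B(S)] \tag{2.4}
$$

for all measurable $B$ and all $P\in\mathcal P$.

Blocker and Meng express their conclusions as

$$
\text{(a)}\quad L(\theta,\xi\mid S)=L(\theta,\xi\mid Y),
\qquad
\text{(b)}\quad P(\theta\mid S)=P(\theta\mid Y), \tag{2.5}
$$

where, as usual, likelihoods matter only through their ratios and equalities hold almost surely. Both are textbook consequences of Definition 1. We recall the reason so that nothing is left to citation.

By integration, (2.4) persists when $1_B$ is replaced by a nonnegative measurable function, and when $P$ is replaced by a mixture of members of $\mathcal P$. Let $P$ and $Q$ be two such mixtures, not necessarily normalized, and suppose that the law of $S$ under $P$ has density $\ell$ with respect to its law under $Q$. Then

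$$
P(A)=\int\varphi_A(S)\,\mathrm dP
=\int\varphi_A(S)\ell(S)\,\mathrm dQ
=\int_A\ell(S)\,\mathrm dQ. \tag{2.6}
$$

Thus $\mathrm dP/\mathrm dQ$ is the same whether computed from $S$ or from $Y$. For (a), take $P=P_{\theta,\xi}$ and $Q=P+P_{\theta',\xi'}$; both likelihood ratios are $\ell/(1-\ell)$. For (b), take $P=\Pr(\theta\in C,\,Y\in\cdot)$ and $Q=\Pr(Y\in\cdot)$; both posterior probabilities of $C$ are $\ell$. An improper prior is allowed if the marginal measure of $S$ is $\sigma$-finite, so that the posterior is defined.

## 3. One calculation and its consequences

### 3.1. Proving that the local summaries are enough

**Definition 2 (DSC; Blocker and Meng).** The working models satisfy the *distributed separability condition* if, for each $\theta$, some probability measure $p_\eta(\cdot\mid\theta)$ gives

$$
p_X(\mathrm dx\mid\theta)
=\int\prod_{i=1}^r\tilde p_X(\mathrm dx_i\mid g_i(\eta))\;p_\eta(\mathrm d\eta\mid\theta). \tag{3.1}
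$$

**Theorem 1 (Blocker and Meng).** *Assume (2.1) and (3.1).*

1. *The collection $T$ is sufficient for $(\theta,\xi)$ and satisfies (2.5a).*
2. *If $\xi_1,\ldots,\xi_r$ partition $\xi$ and have joint prior $\prod_i\pi_i$, then both $T$ and $T^B$ satisfy (2.5b).*

**Proof.** By (2.1), (3.1) and Fubini's theorem, $Y$ can be generated by drawing $\eta$ from $p_\eta(\cdot\mid\theta)$ and then drawing the $Y_i$ independently from (2.2).

Take measurable rectangles $A=\prod_iA_i$ and $B=\prod_iB_i$. Let $\varphi_i$ be the function that the sufficiency of $T_i$ assigns to $A_i$, and put $\varphi_A(T)=\prod_i\varphi_i(T_i)$, which involves no parameter. Multiplying the $r$ local identities (2.4) and integrating over $\eta$ gives

$$
\begin{aligned}
E_{\theta,\xi}[1_A(Y)1_B(T)]
&=\int\prod_i\tilde E_{\eta,\xi}[1_{A_i}(Y_i)1_{B_i}(T_i)]\;p_\eta(\mathrm d\eta\mid\theta)\\
&=\int\prod_i\tilde E_{\eta,\xi}[\varphi_i(T_i)1_{B_i}(T_i)]\;p_\eta(\mathrm d\eta\mid\theta)\\
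&=E_{\theta,\xi}[\varphi_A(T)1_B(T)].
\end{aligned} \tag{3.2}
$$

This is (2.4) for rectangles, and the $\pi$–$\lambda$ theorem extends it. It holds for all $B$ because both ends are finite measures in $B$. It then holds for all $A$ because the sets admitting a parameter-free $\varphi_A$ are closed under complements (use $1-\varphi_A$) and countable disjoint unions (use $\min\{1,\sum_n\varphi_{A^{(n)}}\}$). Hence $T$ is sufficient, and so satisfies both parts of (2.5).

For $T^B$, average (2.1) over $\prod_i\pi_i$. The result is another observation model of the form (2.1). It has no nuisance parameter, its working laws are (2.3), and it gives the same joint law of $(\theta,Y)$. What we have just proved, applied to this model, gives (2.5b) for $T^B$. $\square$

#### What the calculation covers

The assertion about $T$ used no independence among the $\xi_i$, so it holds for every prior. Independence matters only for $T^B$.

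Because no dominating measure appears, point masses and shared components of $X$ need no separate treatment. For example, take $\eta=X$ and $p_\eta=p_X$, and let the $i$th working model be the point mass at $\eta_i$. Then (3.1) always holds, so statistics locally sufficient for $(X_i,\xi_i)$ are jointly sufficient under every scientific model. This is Theorem 3 of Blocker and Meng.

### 3.2. Assuming no more than is needed

The proof of Theorem 1 is complete, but it also bears on a question that Blocker and Meng left open. Their Theorem 2 gives a necessary condition for $T$ to be sufficient under every observation model. They show that this condition is not sufficient, and they raise the problem of finding an exact one.

In (3.2), the DSC served only to let us replace each factor by another with the same working expectations. The following condition asks for just that. Write $X_{-i}$ for the collection of $X_j$ with $j\ne i$.

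**Definition 3.** The working models satisfy the *zero-transfer condition* if, for every $i$ and every bounded measurable $u$ with

$$
\int u(x_i)\,\tilde p_X(\mathrm dx_i\mid g_i(\eta))=0\quad\text{for all }\eta, \tag{3.3}
$$

we have $E_\theta[u(X_i)\mid X_{-i}]=0$ almost surely for every $\theta$.

**Theorem 2.** *Fix the scientific and working models. The zero-transfer condition holds if and only if, for every observation model (2.1), every collection $T$ of sufficient statistics for (2.2) is sufficient for $(\theta,\xi)$.*

**Proof.** Assume the condition and fix $(\theta,\xi)$. In the notation of (3.2), set

$$
D_i=\{1_{A_i}(Y_i)-\varphi_i(T_i)\}1_{B_i}(T_i),
\qquad
u(X_i)=E[D_i\mid X_i,\xi_i],
$$

where the expectation is the integral against $p_{Y_i}$. The function $u$ is bounded, and the sufficiency of $T_i$ gives (3.3). For bounded measurable $f_j$, (2.1) therefore yields

$$
E_{\theta,\xi}\Big[D_i\prod_{j\ne i}f_j(Y_j)\Big]
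=E_\theta\Big[u(X_i)\prod_{j\ne i}E\{f_j(Y_j)\mid X_j,\xi_j\}\Big]=0.
$$

So in the first expression of (3.2) we may replace $1_{A_i}(Y_i)$ by $\varphi_i(T_i)$, for $i=1,\ldots,r$ in turn. This gives the last expression, and the extension from rectangles is unchanged.

Conversely, let $u$ satisfy (3.3), scaled so that $|u|\le1$. Choose measurable sets $C_j$ for $j\ne i$, and consider the observation model

$$
\Pr(Y_i=\pm1\mid X_i,\xi_i)=\frac{1\pm\xi_i u(X_i)}2,
\qquad
Y_j=1_{C_j}(X_j)\quad(j\ne i),
$$

with $\xi_i\in\{0,1\}$. Under every working law, $Y_i$ is a fair sign, so a constant $T_i$ is sufficient. Whichever sufficient statistics the others retain, the law of $T$ is then free of $\xi_i$. Since $T$ is sufficient by hypothesis, (2.4) with $B$ the whole space shows that the law of $Y$ is also free of $\xi_i$. But

$$
E_{\theta,\xi}\Big[\prod_{j=1}^rY_j\Big]
=\xi_i\,E_\theta\Big[u(X_i)\prod_{j\ne i}1_{C_j}(X_j)\Big].
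$$

The expectation on the right must therefore vanish for all choices of the $C_j$. By the $\pi$–$\lambda$ theorem, $E_\theta[u(X_i)\mid X_{-i}]=0$. $\square$

The converse uses only binary observations and allows every $T_j$ to be minimal. Theorem 2 thus remains true if attention is restricted to observation models with densities, or to minimal sufficient statistics.

### 3.3. Examples at the boundaries

The zero-transfer condition follows from the DSC, by Theorems 1 and 2, and it is strictly weaker. Take working models $X_i\sim N(\eta_i,1)$ with $\eta_i\in\mathbb R$, and let the actual $X_i$ be independent $N(\theta,1/2)$. The DSC fails because every mixture of the working laws has variance at least one. However, completeness of the normal location family forces any $u$ in (3.3) to vanish Lebesgue almost everywhere, so the zero-transfer condition holds.

The condition also detects the example with which Blocker and Meng show that their necessary condition is too weak. There, $X_i$ includes a variance $\sigma_{i1}^2$ that equals one under the working model but has a continuous distribution under the scientific model. The function $u=1\{\sigma_{i1}^2\ne1\}$ satisfies (3.3), yet its actual expectation is one.

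Finally, prior independence cannot be dropped for $T^B$. Let $\theta$ be a fair sign, let $(X_1,X_2)=(\theta,1)$, and use the corresponding point masses as working models, so that the DSC holds. Set $Y_i=\xi_iX_i$, where $\xi_1=\xi_2$ is a fair sign independent of $\theta$. Each $Y_i$ is a fair sign under (2.3), so both $T_i^B$ may be constant. Nevertheless, $Y_1Y_2=\theta$.

## 4. Looking back and looking ahead

The original proof is already short on the page, and a reader who takes a pointwise factorization as the definition of sufficiency will save little space. With the usual definition, the gain lies in what must be proved. Both uses of the factorization theorem and the choice of versions drop out, together with the assumption of domination, and only the calculation (3.2) and its extension from rectangles remain.

Theorem 2 settles when working models preserve sufficiency for $(\theta,\xi)$ under all observation models at once. For one specified instrument, or for Bayesian sufficiency under a fixed nuisance prior, weaker conditions may be enough. We have not characterized those cases.
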